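# One-Shot Federated Learning: The Price of Confidence and of Faulty Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-shot federated learning, each of $m$ machines draws $n$ convex loss functions on $[-1,1]^d$ and sends $B$ bits to a server, which must locate the minimizer of the expected loss. Salehkaleybar, Sharifnassab and Golestani determined the best error up to polylogarithmic factors. We determine how much more reliable their guarantee can be made. Suppose the estimate must be accurate with probability $1-\delta$ although $k$ signals are corrupted, and put $\kappa=\ln(1/\delta)+k^2/m$. For fixed $d\ge3$ and $B\ge d\log_2 mn$, the minimax error is, up to constant factors,
$$\sqrt{\frac{\kappa}{mn}}+\frac1{\sqrt n}\left(\frac{\ln\kappa+\kappa/n}{mB}\right)^{1/d}.$$
Thus about $\sqrt{mn}$ faults, or a failure probability of $e^{-n}$, cost only a logarithmic factor in the communication term, while substantially more reliability has a polynomial cost. The logarithmic factor has a topological cause and persists however large $n$ is. In particular, at the confidence level of the original theorem, its factor $\log^4 mn$ in the communication term can be reduced to $(\log\log mn)^{1/d}$ when $m,n\ge\ln^2mn$, and no further.

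**Keywords:** Federated learning, Communication constraints, Minimax lower bounds, Byzantine faults, Poincaré–Miranda theorem.

## 1 Introduction

When many devices contribute one message each to a learning task, some messages will be wrong, and the server has no later round in which to check them. It therefore matters how reliable a one-shot estimate can be made.

We study this question in the model of Salehkaleybar et al. (2019). There are $m$ identical machines. Each holds $n$ independent sample functions and transmits $B$ bits, and the server estimates the minimizer $\theta^*$ of a strongly convex expected loss. They showed that the optimal error is $(mn)^{-1/2}+n^{-1/2}(mB)^{-1/d}$ up to polylogarithmic factors. We call the second summand the *communication term*.

We require success with probability $1-\delta$ in the presence of $k$ corrupted signals, and find the optimal error up to constants. In particular:

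- Even without faults, high confidence divides the effective budget $mB$ by $\ln\ln(1/\delta)+\ln(1/\delta)/n$.
- Up to $\sqrt m$ faults are free. Up to about $\sqrt{mn\ln n}$ faults cost a logarithmic factor, and further faults cost a polynomial one.
- A corrupted fraction $\alpha$ of the signals forces an error of order $n^{-1/2}(\alpha^2/nB)^{1/d}$. For small $\alpha$ this far exceeds the rate $\alpha/\sqrt n$ familiar from robust distributed learning.

### 1.1 Background

#### 1.1.1 Upper bounds

Zhang et al. (2012) analyzed the average of the local empirical minimizers. Replacing the average by a median gives high confidence and fault tolerance (Feng et al., 2014; Minsker, 2015). For quadratic losses, Yin et al. (2018) obtained the one-round rate $\tilde O(\alpha/\sqrt n+1/\sqrt{mn}+1/n)$ in this way. These methods inherit the bias of the local estimates, so for fixed $n$ their error does not vanish as $m$ grows.

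The multi-resolution estimator MRE-C (Sharifnassab et al., 2019; Salehkaleybar et al., 2019) overcomes this bias by describing the gradient on nested grids. Its error bound is the rate above times $\log^4mn$, with failure probability $\exp(-\Omega(\log^2mn))$ and no faults. Each fine grid point is reported by few machines. Protecting those reports by repetition would divide the budget by about $k+\ln(1/\delta)$.

#### 1.1.2 Lower bounds

The closest result is the lower bound of Salehkaleybar et al. (2019). It concerns constant failure probability and loses a factor $d^{2.5}\log^{2+3/d}mn$ in the communication term. We borrow two ideas from it: hard instances made of many small bumps and a hidden linear tilt, and rejection sampling to simulate all tilts from one set of signals. Sharifnassab et al. (2021) treat non-convex losses, also at constant failure probability and without faults.

We also use the bound of Barnes et al. (2020) on the Fisher information of a quantized sample. Fixed-point theorems have been used for lower bounds on replicable learning (Chase et al., 2023; Dixon et al., 2023). Here such a theorem supplies the hypotheses for Fano's inequality.

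#### 1.1.3 Faults under information constraints

Cheu et al. (2021) showed that local privacy amplifies the effect of corrupted messages. Acharya et al. (2021) showed the same for communication constraints, in learning and testing discrete distributions from one sample per user. Our polynomial term is an amplification of this kind. Its dependence on $n$ and our logarithmic term do not appear in those results. Multi-round methods (Chen et al., 2017; Yin et al., 2018) avoid the difficulty studied here, because the server can announce where it needs a gradient.

### 1.2 Our contributions

We prove a lower bound for all $d$ and $B$, with an absolute constant (Theorem 1). We also construct an estimator that matches it up to a constant factor for fixed $d\ge3$ and $B\ge d\log_2mn$ (Theorem 2). Table 1 lists the regimes.

| Reliability $\kappa=\ln(1/\delta)+k^2/m$ | Optimal communication term |
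|---|---|
| $\kappa=O(1)$ | $n^{-1/2}(mB)^{-1/d}$ |
| $\kappa\le n\ln\kappa$ | $n^{-1/2}(\ln\kappa/mB)^{1/d}$ |
| $\kappa> n\ln\kappa$ | $n^{-1/2}(\kappa/mnB)^{1/d}$ |

*Table 1: The minimax error is of order $\sqrt{\kappa/mn}$ plus the entry shown.*

### 1.3 Outline

Section 2 fixes the model. Sections 3 and 4 present the lower bound and the estimator, and Section 5 discusses their scope. The proofs are in the appendices.

## 2 Problem Definition

Let $P$ be an unknown distribution over functions on $[-1,1]^d$, and let $F=\mathbb E_{f\sim P}f$. We call $P$ *admissible* if it satisfies the two assumptions of Salehkaleybar et al. (2019).

**Assumption 1 (Differentiability).** Each sample function satisfies $|f|\le\sqrt d$ and $\|\nabla f\|\le1$, and $\nabla f$ is $1$-Lipschitz. Some $\theta^*\in(-1,1)^d$ has $\nabla F(\theta^*)=0$.

**Assumption 2 (Convexity).** Each sample function is convex, and $F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\lambda\|y-x\|^2$ for all $x,y$.

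As in their lower bound, we fix $0<\lambda\le1/(10\sqrt d)$. The assumptions give
$$2\lambda\|x-\theta^*\|\le\|\nabla F(x)\|\le\|x-\theta^*\|.\tag{1}$$

Each of the $m$ machines draws $n$ independent functions from $P$ and encodes them as a $B$-bit signal. The machines are identical: they use the same encoder with independent private coins. An adversary who knows $P$, the samples and the signals then replaces at most $k$ signals. Finally the server, which may randomize, outputs $\hat\theta$. The case $k=0$ is the original model.

An estimator has *accuracy* $\epsilon$ if $\Pr(\|\hat\theta-\theta^*\|>\epsilon)\le\delta$ for every admissible $P$ and every adversary. Let $\mathcal E$ be the infimum of the achievable accuracies. Throughout, $0\le k\le m/4$ and $e^{-m}\le\delta\le1/10$. We write
$$L=\ln\frac1\delta,\qquad \kappa=L+\frac{k^2}m,\qquad R=\sqrt{\frac\kappa m}+\left(\frac{\ln\kappa+\kappa/n}{mB}\right)^{1/d},$$
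and note that $2<\kappa\le2m$.

## 3 Main Lower Bound

**Theorem 1.** *There is an absolute constant $c>0$ such that $\mathcal E\ge cR/\sqrt n$ for all $d,n,B\ge1$. This holds even if the set of faulty machines is drawn uniformly at random before the data.*

Appendix B contains the proof. The hard losses carry $N$ bumps with mean heights $\mu\in[-1,1]^N$. A tilt, too small for a single machine to identify, decides which bump contains $\theta^*$. An accurate server must therefore be able to tell $\mu_j=1$ from $\mu_j=-1$ for any $j$. This requires $mB\gtrsim N$, and a Fisher information bound shows that doing it reliably requires $mB\gtrsim N\kappa/n$.

The factor $\ln\kappa$ is more surprising. If all machines held the same string, an error-correcting code would protect it at a constant-factor cost. But the mean heights vary continuously. We turn the server's decision about bump $j$ into a real statistic whose mean moves by about $\sqrt\kappa$ standard deviations as $\mu_j$ goes from $-1$ to $1$. By the Poincaré–Miranda theorem, the $N$ means can be given arbitrary intermediate values simultaneously. The signals must then carry about $N\ln\kappa$ bits.

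**Insight 1.** *An encoder that conveys the sign of each of $N$ continuous parameters with reliability $\kappa$ necessarily conveys $\Omega(\ln\kappa)$ bits per parameter, although the server needs only one.*

Keeping only the polynomial terms gives the following.

**Corollary 1.** *If $k=\alpha m$, then $\mathcal E\ge c\,n^{-1/2}\big(\alpha+(\alpha^2/nB)^{1/d}\big)$. For fixed $d$, accuracy $O(\alpha/\sqrt n)$ therefore requires $B=\Omega(\alpha^{2-d}/n)$, however many machines there are.*

## 4 The Coded MRE Algorithm and its Error Upper Bound

We keep the nested grids and gradient differences of MRE-C, but every signal now depends on an entire level. The differences are cut into blocks short enough that all machines nearly agree on each block. Each block is summarized by one Fourier feature, as in Rahimi and Recht (2007). The features are then compressed so that no signal has much influence on any of them.

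Two lemmas, proved in Appendix C, provide the ingredients. In this section and in Appendices C and D, $C$ denotes constants depending only on $d$ and $\lambda$.

**Lemma 1.** *Let $K\ge1$ and $0<\rho\le1$. Divide $[-1,1]^K$ into $\lceil\sqrt K/\rho\rceil^K$ equal cubes, let $Z$ be the set of their centers, and put $H=K\ln(3K/\rho)$. Then $\ln|Z|\le H$, and there is a list $\Omega$ of at most $CH$ vectors such that*
$$\Big|\mathbb E_{\omega\in\Omega}\cos\langle\omega,x-z\rangle-e^{-\|x-z\|^2/50\rho^2}\Big|\le0.1\qquad\text{for all }x,z\in Z.$$

**Lemma 2.** *For every $g\ge1$ there is a list $\mathcal X_g$ of at most $8g^2$ vectors in $\{\pm1\}^g$ with the following property. Each $v\in[-1,1]^g$ has a function $y_v:\mathcal X_g\to[-1,1]$ with $\mathbb E_{\chi\in\mathcal X_g}[y_v(\chi)\chi]=v/\sqrt{3g}$.*

Lemma 2 is a short-seed variant of the hypercube mechanism of Duchi et al. (2018).

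Let $\Pi$ be the projection onto $[-1,1]^d$, and set
$$n'=\lceil n/2\rceil,\quad \sigma=\frac1{\sqrt{n'}},\quad D=\frac{400\cdot3^d\sqrt d}{\lambda},\quad r=\frac{D\sigma}{\sqrt d},\quad r_l=\frac{D\sigma}{2^l},\quad\beta=\frac\sigma{2D}.$$
Let $A$ be a large constant. If $AR\ge1$, the machines send only part $s$ below, and the server takes the coordinatewise median. Otherwise let $t\ge0$ be the integer with $AR\le2^{-t}<2AR$. For $0\le l\le t$ put
$$a_l=\min(l,t-l),\quad\gamma_l=(1+a_l)^{-2},\quad\eta_l=\gamma_l2^{l-t},\quad\rho_l=\max(\eta_l,\sigma),\quad K_l=\Big\lfloor\min\Big(\frac{\rho_l^2}{\sigma^2},\frac\kappa{\ln\kappa}\Big)\Big\rfloor.$$
Then $K_l\ge1$ and $\sum_l\gamma_l<4$. Let $Z_l,H_l,\Omega_l$ be given by Lemma 1 for $(K_l,\rho_l)$. A signal has three parts.

- **Part $s$.** The machine runs $x_1=0$, $x_{i+1}=\Pi\big(x_i-\nabla f_i(x_i)/(2\lambda i)\big)$ on its first $\lfloor n/2\rfloor$ functions. It sends the point $s\in r\mathbb Z^d$ nearest to the last iterate.

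  Let $G_s^l$ be the centers of the $2^{ld}$ equal subcubes of $s+[-r,r]^d$. For $l\ge1$, each $p\in G_s^l$ has a parent $p'\in G_s^{l-1}$ at distance $r_l$. Define
  $$\Delta_0(f)=\nabla f(\Pi s),\qquad\Delta_l(f)=\Big(\frac{\nabla f(\Pi p)-\nabla f(\Pi p')}{r_l}\Big)_{p\in G_s^l}.$$
  These vectors lie in $[-1,1]^{N_l}$, where $N_l=d2^{ld}$. Write $\mu_l=\Delta_l(F)$.

- **The task.** There is a *block task* for each level $l\ge1$. There is a *phase task* for $l=0$ and for each $l\ge1$ with $\eta_l<\sigma$. The machine selects each task of level $l$ with probability $\gamma_l/8$, is otherwise idle, and sends its choice.

  For each of its last $n'$ functions, it rounds the entries of $\Delta_l(f)$ to $\pm1$ without bias, using fresh coins. Let $X$ be the average of these $n'$ sign vectors. In a phase task, the *features* are $e^{\mathrm i\beta n'X_j}$ for $j\le N_l$. In a block task, the machine cuts $X$ into blocks of length $K_l$, padding with zeros, and draws a uniform $\omega\in\Omega_l$. Each block $x$ gives the feature $e^{\mathrm i\langle\omega,[x]\rangle}$, where $[x]$ is a nearest point of $Z_l$.

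- **The payload.** The $M$ features are split into at most $b=\lfloor B/8\rfloor$ groups of size $g=\lceil M/b\rceil$, padding with zeros. The machine draws one uniform $\chi\in\mathcal X_g$. For each group $v\in\mathbb C^g$ it sends a two-bit symbol $y\in\{\pm1\pm\mathrm i\}$ with mean $y_{\Re v}(\chi)+\mathrm i\,y_{\Im v}(\chi)$. It also sends $\chi$ and, in a block task, $\omega$.

The server finds the most frequent first part $s^*$. Consider a task, and a feature occupying position $j$ of its group. If a signal carries $s^*$ and this task, let $\zeta=y\chi_j$, where $y$ is the symbol for that group. For all other signals let $\zeta=0$. The server proceeds as follows, taking averages over all $m$ signals.

1. It estimates each block of $\mu_l$, for $l\ge1$, by a point $z\in Z_l$ that maximizes the average of $\Re(\zeta e^{-\mathrm i\langle\omega,z\rangle})$. It starts from the estimate $0$ for $\mu_0$.
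2. If level $l$ has a phase task, it refines each coordinate estimate $z$. The new value maximizes the average of $\Re(\zeta e^{-\mathrm i\varphi(x)})$ over $x\in[-1,1]$ with $|x-z|\le D\sigma$, where $\varphi(x)=n'\arctan(x\tan\beta)$. Call the final estimates $\hat\mu_l$.
3. It sets $\hat\nabla F(s^*)=\hat\mu_0$ and $\hat\nabla F(p)=\hat\nabla F(p')+r_l\hat\mu_{l,p}$ for $p\in G^l_{s^*}$.
4. It puts $\hat\theta_0=\Pi s^*$. For $l=1,\dots,t$, it minimizes $\|\hat\nabla F(p)\|$ over the points $p\in G_{s^*}^l$ within distance $3Dr_l$ of $\hat\theta_{l-1}$, and sets $\hat\theta_l=\Pi p$. If there is no such point, it keeps $\hat\theta_{l-1}$. The output is $\hat\theta_t$.

**Theorem 2.** *Let $d\ge3$ and $B\ge d\log_2mn$. For a sufficiently large $A=A(d,\lambda)$, this estimator uses at most $B$ bits per signal and has accuracy $CR/\sqrt n$. Consequently $\mathcal E=\Theta(R/\sqrt n)$, with constants depending only on $d$ and $\lambda$.*

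Appendix D contains the proof. Step 4 consults only a bounded number of coefficients per level, which avoids a union bound over the grid.

Specializing to the confidence level of MRE-C shows exactly how far its guarantee can be improved.

**Corollary 2.** *In Theorem 2, take $k=0$ and $\delta=\exp(-\ln^2mn)$, and suppose $m,n\ge\ln^2mn$. Then*
$$\mathcal E=\Theta\left(\frac{\ln mn}{\sqrt{mn}}+\frac1{\sqrt n}\Big(\frac{\ln\ln mn}{mB}\Big)^{1/d}\right).$$

## 5 Discussion

Confidence and faults affect the one-shot error through the single parameter $\kappa$. Local samples help in two ways. They confine $\theta^*$ to a region of radius $n^{-1/2}$, as was known. They also let machines agree on blocks of up to $n$ coefficients, which reduces the cost of reliability from $\kappa$ to $\ln\kappa+\kappa/n$.

The upper bound has several limitations. Its constant grows exponentially with $d$. It does not cover $d\le2$, where $\sqrt{\kappa/mn}$ dominates the lower bound. The estimator must know $\kappa$, and its exhaustive block search takes time exponential in $K_l$. An efficient decoder with the same accuracy would be of interest.

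The lower bound uses the assumption that machines are identical. We do not know the exact price of confidence when machines have individual encoders or shared randomness.

# Appendices

## A Preliminaries

Besides the inequalities of Hoeffding, Pinsker and Fano, we use four standard facts.

**Efron–Stein inequality** (Boucheron et al., 2013). Let $T$ be a function of independent variables, and let $T^{(i)}$ be any function of all but the $i$th. Then $\operatorname{var}T\le\sum_i\mathbb E(T-T^{(i)})^2$.

**Poincaré–Miranda theorem** (Kulpa, 1997). Let $G:[-1,1]^N\to\mathbb R^N$ be continuous. If, for every $j$, $G_j\le0$ on the face $\mu_j=-1$ and $G_j\ge0$ on the face $\mu_j=1$, then $G$ has a zero.

**Hellinger distance** (Tsybakov, 2009). The quantity $d_H^2(Q,Q')=\sum_y(\sqrt{Q(y)}-\sqrt{Q'(y)})^2$ is jointly convex, subadditive over products, and non-increasing under processing. It satisfies $d_{TV}\le d_H$. The two error probabilities of any test between $Q^{\otimes m}$ and $Q'^{\otimes m}$ sum to at least $\frac12(1-d_H^2/2)^{2m}$.

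**Small sample spaces** (Alon et al., 1986). There is a list of at most $8g^2$ vectors in $\{\pm1\}^g$ whose uniformly random element has unbiased, 4-wise independent coordinates.

## B Proof of Theorem 1

Fix an estimator with accuracy $\epsilon$.

### B.1 The hard instances

Choose a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Put $\psi(x)=c_1x_1\vartheta(\|x\|^2)$. For a small absolute constant $c_1\le1/2$, each of $|\psi|$, $\|\nabla\psi\|$ and $\|\nabla^2\psi\|_{\rm op}$ is at most $1/2$.

For an integer $q\ge1$, let $N=q^d$ and $h=1/(2q\sqrt n)$. Divide $[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^d$ into $N$ cubes of side $2h$, with centers $p_1,\dots,p_N$. For $w\in[-1,1]^d$ and $\xi\in[-1,1]^N$ define
$$f_{w,\xi}(x)=\frac2{5\sqrt d}\Big(\frac{\|x\|^2}2-\langle w,x\rangle-h^2\sum_{j=1}^N\xi_j\,\psi\Big(\frac{x-p_j}h\Big)\Big).$$
The bumps have disjoint supports, so the Hessian lies between $I/(5\sqrt d)$ and $3I/(5\sqrt d)$. Also $\|\nabla f_{w,\xi}\|\le\frac2{5\sqrt d}(2\sqrt d+\frac12)\le1$ and $|f_{w,\xi}|\le\sqrt d$.

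For $\mu\in[-1,1]^N$, let $P_{j,\mu}$ be the law of $f_{w,\xi}$ when all entries of $w$ and $\xi$ are independent signs with $\mathbb Ew=p_j$ and $\mathbb E\xi=\mu$. This distribution is admissible. Its expected loss is $f_{p_j,\mu}$, whose gradient vanishes at
$$\theta^*=p_j+c_1h\mu_je_1.\tag{2}$$

Let $W$ collect the $n$ vectors $w$ at one machine, and let $\nu_j$ be its law under $P_{j,\mu}$. The law $Q_{W,\mu}$ of the signal given $W$ does not depend on $j$. The signal has law $Q_{j,\mu}=\sum_W\nu_j(W)Q_{W,\mu}$, which is a polynomial in $\mu$.

**Lemma 3.** *There is a probability distribution $\bar\nu$ with $\nu_j\le3^d\bar\nu$ for all $j$.*

*Proof.* The coordinates are independent, so it suffices to treat $d=1$. Let $\nu^v$ be the law of $n$ independent signs of mean $v$, where $|v|\le1/(2\sqrt n)$. By Cauchy–Schwarz, $\sum_W|\partial_v\nu^v(W)|\le\sqrt{n/(1-v^2)}\le2\sqrt n$. Since $\sup_v\nu^v(W)\le\nu^0(W)+\int|\partial_v\nu^v(W)|\,dv$, the supremum has total mass at most $3$. Normalize it. ∎

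In B.2–B.4 we assume that
$$\epsilon<c_1h/2\tag{3}$$
and derive upper bounds on $N$. Call the sign of $\hat\theta_1-p_{j,1}$ the server's *$j$th decision*, counting zero as positive. By (2) and (3), under $P_{j,\mu}$ with $\mu_j=\pm1$, this decision equals $\mu_j$ with probability at least $1-\delta$ against every adversary.

### B.2 From concentrated statistics to information

**Lemma 4.** *Let $\Lambda\ge2$, and attach a point $\mu(\tau)\in[-1,1]^N$ to each $\tau\in\{0,\dots,\Lambda-1\}^N$. Suppose that for each $j$ there is a rule which, for every $\tau$, recovers $\tau_j$ with probability at least $0.9$ from $M$ independent signals of law $Q_{j,\mu(\tau)}$. Then $N\log_2\Lambda\le100\cdot3^dMB$.*

*Proof.* Draw $\tau$ uniformly. Let $\mathcal T$ consist of $20\cdot3^dM$ pairs $(W,Y)$, independent given $\tau$, with $W\sim\bar\nu$ and $Y\sim Q_{W,\mu(\tau)}$. The $W$'s are independent of $\tau$, so $I(\tau;\mathcal T)\le20\cdot3^dMB$ bits.

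Given $j$, accept each pair with probability $\nu_j(W)/(3^d\bar\nu(W))$. In an infinite sequence of pairs, the accepted signals are independent with law $Q_{j,\mu(\tau)}$, and the $M$th acceptance has expected index $3^dM$. By Markov's inequality it occurs within $\mathcal T$ with probability at least $0.95$. Hence $\tau_j$ can be recovered from $\mathcal T$ with error probability at most $0.15$. Fano's inequality gives
$$I(\tau_j;\mathcal T)\ge0.85\log_2\Lambda-0.61\ge0.2\log_2\Lambda.$$
The $\tau_j$ are independent, so $\sum_jI(\tau_j;\mathcal T)\le I(\tau;\mathcal T)$, and the lemma follows. ∎

Taking $\Lambda=2$, $\mu(\tau)_j=2\tau_j-1$, and the server's decisions as the rules, we get
$$N\le100\cdot3^dmB.\tag{4}$$

**Lemma 5.** *Let $a<a'$ and $V>0$. Suppose that for each $j$ a real function $T_j$ of $M$ signals has the following properties under $Q_{j,\mu}^{\otimes M}$:*

- *$\operatorname{var}T_j\le V$ for every $\mu\in[-1,1]^N$;*
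- *$\mathbb ET_j\le a$ whenever $\mu_j=-1$, and $\mathbb ET_j\ge a'$ whenever $\mu_j=1$.*

*Then $N\log_2\frac{a'-a}{8\sqrt V}\le100\cdot3^dMB$.*

*Proof.* Put $\Lambda=1+\lfloor(a'-a)/(8\sqrt V)\rfloor$. The claim is trivial unless $\Lambda\ge2$. For $\tau\in\{0,\dots,\Lambda-1\}^N$, the map
$$G_j(\mu)=\mathbb E_{Q_{j,\mu}^{\otimes M}}T_j-a-8\sqrt V\tau_j$$
satisfies the hypotheses of the Poincaré–Miranda theorem. Let $\mu(\tau)$ be a zero. By Chebyshev's inequality, rounding $(T_j-a)/(8\sqrt V)$ to the nearest integer recovers $\tau_j$ with probability at least $15/16$. Apply Lemma 4. ∎

### B.3 The logarithmic term

We construct the statistics first from fault tolerance and then from confidence. Fix $j$.

**Claim 1.** *If $k\ge1$, the hypotheses of Lemma 5 hold with $M=m-k$, $a=k/5$, $a'=4k/5$ and $V=m$.*

*Proof.* The *verdict* on a multiset of $m$ signals is the more likely value of the $j$th decision when the multiset is presented in uniformly random order, with ties broken arbitrarily. Let $\mathcal A^\pm$ be the set of sequences $y$ of $m-k$ signals for which every completion by $k$ further signals has verdict $\pm1$.

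Suppose $\mu_j=1$. An adversary controls a uniformly random set of $k$ machines and sees the other signals $y$. If $y\notin\mathcal A^+$, it picks a completion with verdict $-1$, depending only on the multiset of $y$, and sends it in random order. Given that multiset, the received signals are in uniformly random order, so the decision is wrong with probability at least $1/2$. Hence $\Pr(y\notin\mathcal A^+)\le2\delta\le1/5$. Likewise $\Pr(y\notin\mathcal A^-)\le1/5$ when $\mu_j=-1$.

Suppose two sequences $y,y'$ agree outside a set $I$ of $k$ positions. Then they have a common completion, since $y\cup y'_I=y'\cup y_I$ as multisets. The Hamming distance between $\mathcal A^+$ and $\mathcal A^-$ therefore exceeds $k$.

Let $T_j(y)=\min\{k,\operatorname{dist}(y,\mathcal A^-)\}$. It equals $0$ on $\mathcal A^-$ and $k$ on $\mathcal A^+$, which gives the bounds on its mean. Changing one signal changes it by at most $1$, so Efron–Stein gives $\operatorname{var}T_j\le m$ for every $\mu$. ∎

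**Claim 2.** *If $L>\ln12$, the hypotheses of Lemma 5 hold with $M=32m$, $a=\ln6$, $a'=L-\ln2$ and $V=9L$.*

*Proof.* Fix signals $y_1,\dots,y_M$. For $J\subseteq[M]$ with $|J|\ge m$, let $\phi(J)$ be the probability that the $j$th decision is $-1$ on the first $m$ signals indexed by $J$. Put $\phi(J)=0$ if $|J|<m$. Let $I$ be a uniform subset of $[M]$, and $J$ a uniform subset of $I$. Define
$$\bar\phi(I)=\delta+\mathbb E_J[\phi(J)\mid I]\in[\delta,2],\qquad T_j=\ln\mathbb E_I\big[1/\bar\phi(I)\big].$$

*Means.* Let the signals be random. Since $|J|\sim\mathrm{Bin}(32m,1/4)$, Hoeffding's inequality gives $\Pr(|J|<m)\le e^{-3m}\le\delta$.

If $\mu_j=1$, then $\mathbb E\bar\phi(I)\le2\delta$. Two uses of Jensen's inequality give $\mathbb ET_j\ge-\mathbb E\ln\bar\phi(I)\ge L-\ln2$.

If $\mu_j=-1$, then $\mathbb E[1-\phi(J)]\le2\delta$, so $\Pr(\bar\phi(I)<1/2)\le4\delta$. Thus $\mathbb E[1/\bar\phi(I)]\le2+4\delta/\delta=6$, and $\mathbb ET_j\le\ln6$.

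*Variance.* Fix the signals again. Let $\pi$ be the distribution on subsets proportional to $1/\bar\phi$, and put $\pi_i=\pi(i\in I)$. For $i\notin I$ we have $\bar\phi(I\cup\{i\})\ge\bar\phi(I)/2$, because $J$ omits $i$ with probability $1/2$. Hence $\pi_i\le2/3$.

The quantity $T^{(i)}=\ln\mathbb E_I[1/\bar\phi(I)\mid i\notin I]$ does not depend on $y_i$, and
$$|T^{(i)}-T_j|=\big|\ln\big(2(1-\pi_i)\big)\big|\le3\,|\pi_i-\tfrac12|.$$
The density of $\pi$ with respect to the uniform distribution is at most $2/\delta$. Pinsker's inequality and subadditivity of entropy, as in Impagliazzo et al. (2014), give
$$2\sum_i(\pi_i-\tfrac12)^2\le\mathrm{KL}(\pi\,\|\,\text{uniform})\le\ln(2/\delta)\le2L.$$
Thus $\sum_i(T^{(i)}-T_j)^2\le9L$ for all signals. Efron–Stein completes the proof. ∎

One of $k^2/m$ and $L$ is at least $\kappa/2$. Once $\kappa$ exceeds an absolute constant, the corresponding claim has $(a'-a)/(8\sqrt V)\ge\kappa^{1/4}$, and we apply Lemma 5. For smaller $\kappa$ we use (4). In both cases
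$$N\ln\kappa\le C_13^dmB\tag{5}$$
for an absolute constant $C_1$.

### B.4 The polynomial term

**Lemma 6.** *If two admissible distributions induce signal laws with $d_H^2(Q,Q')\le\kappa/(200m)$, then their minimizers are within $2\epsilon$ of each other. This does not require (3).*

*Proof.* Otherwise $\hat\theta$ yields a test whose two error probabilities sum to at most $2\delta$, against any adversaries.

If $L\ge\kappa/2$, use no faults. The errors sum to at least $\frac12(1-\frac L{200m})^{2m}\ge\frac12e^{-L/50}>2\delta$, a contradiction.

Otherwise $k^2/m\ge\kappa/2$, so $u=d_{TV}(Q,Q')\le k/(10m)$. We use the standard contamination argument (see Chen et al., 2018). Mark each machine independently with probability $u/(1+u)$. Marked machines send from $(Q'-Q)_+/u$ under the first distribution, and from $(Q-Q')_+/u$ under the second. In both cases the signals are independent with law $\max(Q,Q')/(1+u)$.

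More than $k$ machines are marked with probability at most $1/10$, and in that event the adversary does nothing. Otherwise the marked set can be padded at random to a faulty set of size $k$. The two received laws are within $1/5$ in total variation, so the errors sum to at least $4/5$. This is again a contradiction. ∎

**Lemma 7.** *There are $j$ and $\mu^+,\mu^-$ with $\mu_j^\pm=\pm1/2$ and $d_H^2(Q_{j,\mu^+},Q_{j,\mu^-})\le3^dnB/N$.*

*Proof.* Fix $W$ and $\mu\in[-\frac12,\frac12]^N$, and write $Q=Q_{W,\mu}$. The support of $Q$ does not depend on $\mu$. We first repeat the argument of Barnes et al. (2020).

The score of the machine's samples $\xi^1,\dots,\xi^n$ is the vector $U$ with $U_j=\sum_i(\xi^i_j-\mu_j)/(1-\mu_j^2)$. We have $\nabla_\mu Q(y)=Q(y)v_y$, where $v_y=\mathbb E[U\mid Y=y]$. Jensen's inequality and Hoeffding's lemma give
$$Q(y)e^{\langle x,v_y\rangle}\le\mathbb Ee^{\langle x,U\rangle}\le e^{n\|x\|^2}.$$
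Taking $x=v_y/(2n)$ yields $\|v_y\|^2\le4n\ln(1/Q(y))$. Since the entropy of $Y$ is at most $B$,
$$\sum_y\big\|\nabla_\mu\sqrt{Q(y)}\big\|^2=\tfrac14\sum_yQ(y)\|v_y\|^2\le nB.$$

Now let $\mu$ be uniform on $[-\frac12,\frac12]^N$, and let $\mu^{j\pm}$ be $\mu$ with its $j$th entry reset to $\pm1/2$. Integrating along each coordinate and using Cauchy–Schwarz gives $\sum_j\mathbb E_\mu d_H^2(Q_{W,\mu^{j+}},Q_{W,\mu^{j-}})\le nB$. By joint convexity and Lemma 3,
$$\sum_j\mathbb E_\mu d_H^2(Q_{j,\mu^{j+}},Q_{j,\mu^{j-}})\le3^d\sum_W\bar\nu(W)\,nB=3^dnB.$$
Averaging over $j$ and $\mu$ proves the lemma. ∎

The minimizers of $P_{j,\mu^+}$ and $P_{j,\mu^-}$ are $c_1h>2\epsilon$ apart. Lemmas 6 and 7 therefore imply
$$N\kappa/n\le200\cdot3^dmB.\tag{6}$$

### B.5 Conclusion

Put $C_0=C_1+200$ and $x=\big(C_0mB/(\ln\kappa+\kappa/n)\big)^{1/d}$. Since $\ln\kappa+\kappa/n\le4m$, we have $x\ge1$. By (5) and (6), assumption (3) implies $q\le3x$. It therefore fails for $q=\lfloor3x\rfloor+1\le4x$, and
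$$\epsilon\ge\frac{c_1}{4q\sqrt n}\ge\frac{c_1}{16C_0\sqrt n}\Big(\frac{\ln\kappa+\kappa/n}{mB}\Big)^{1/d}.$$

Finally, take $\xi=0$, and let $w$ consist of independent signs with $\mathbb Ew=\pm ve_1$, where $v^2=\kappa/(400mn)$. The two minimizers are $\pm ve_1$. The signal laws satisfy $d_H^2\le2n(1-\sqrt{1-v^2})\le\kappa/(200m)$, so Lemma 6 gives $\epsilon\ge\frac1{20}\sqrt{\kappa/mn}$. The two bounds on $\epsilon$ prove Theorem 1. ∎

## C Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The bound $\ln|Z|\le H$ follows from $\lceil\sqrt K/\rho\rceil\le3K/\rho$, and $H\ge1$. For $\omega\sim\mathcal N(0,I/(25\rho^2))$ we have $\mathbb E\cos\langle\omega,x-z\rangle=e^{-\|x-z\|^2/50\rho^2}$. By Hoeffding's inequality and a union bound over $|Z|^2$ pairs, a list of $\lceil1000H\rceil$ independent draws works with positive probability. ∎

*Proof of Lemma 2.* Take the 4-wise independent list of Appendix A. Then $\mathbb E\langle\chi,x\rangle^2=\|x\|^2$ and $\mathbb E\langle\chi,x\rangle^4\le3\|x\|^4$. Hölder's inequality gives $\mathbb E|\langle\chi,x\rangle|\ge\|x\|/\sqrt3$. The left side is the support function of the compact convex set $\{\mathbb E[y(\chi)\chi]:|y|\le1\}$. That set thus contains the ball of radius $1/\sqrt3$, and in particular $v/\sqrt{3g}$. ∎

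## D Proof of Theorem 2

The constants $C$ below do not depend on $A$. All statistics used by the server are bounded averages, so the following lemma handles both randomness and faults.

**Lemma 8.** *Let $\zeta$ be a complex function of a signal with $|\zeta|\le2$, and let $x\ge0$. With probability at least $1-\delta e^{-x}$, whichever $k$ signals are replaced, the received average of $\zeta$ is within $C\sqrt{(\kappa+x)/m}$ of its expectation for an honest signal.*

*Proof.* Apply Hoeffding's inequality to the real and imaginary parts of the honest average. Replacements then move the average by at most $4k/m\le4\sqrt{\kappa/m}$. ∎

### D.1 Localization

Put $\varepsilon_i=\mathbb E\|x_i-\theta^*\|^2$. Strong convexity and $\|\nabla f\|\le1$ give the usual recursion
$$\varepsilon_{i+1}\le(1-2/i)\varepsilon_i+1/(4\lambda^2i^2).$$
By induction, $\varepsilon_{i+1}\le1/(4\lambda^2i)$ for $i\ge1$. Also $\varepsilon_1\le1/(4\lambda^2)$ by (1). The last iterate thus has mean squared error at most $\sigma^2/\lambda^2$ for every $n\ge1$.

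Call $s$ *good* if $\|s-\theta^*\|_\infty\le r$, and *bad* otherwise. There are at most $3^d$ good values. By Markov's inequality, $s$ is bad with probability at most $9^{-d}/40000$. Each coordinate of $s$ takes at most $\max(1,6/r)\le\sqrt n$ values, so $s$ takes at most $n^{d/2}$ values.

Suppose $AR\ge1$. The probability that at least $m/4$ machines produce a bad $s$ is at most $2^m40000^{-m/4}\le e^{-m}\le\delta$. Outside this event, most received values are good. The median is then within $D\sigma\le AD\sigma R$ of $\theta^*$, as required.

From now on $AR<1$. The choice of $t$ gives
$$\frac\kappa m\le\frac{4^{-t}}{A^2},\qquad\frac{2^{td}(\ln\kappa+\kappa/n)}{mB}\le\frac1{A^2}.\tag{7}$$
In particular $m\ge A^24^t$. For large $A$, therefore, $B$ is large and $b\ge B/16$.

Call a good value *heavy* if its probability is at least $3^{-d}/2$. Some good value has probability at least $0.9\cdot3^{-d}$. Apply Lemma 8 to the indicator of each good value and to the indicator of the bad set. With probability at least $1-\delta/2$, all these frequencies are accurate to within $C/A\le0.1\cdot3^{-d}$. On this event $s^*$ is heavy.

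### D.2 Group sizes and signal length

Write $u=t-l$. Then $a_l\le u$, $1/\gamma_l\le(1+u)^2$ and $\ln(1/\rho_l)\le3u$. Since $K_l\le\kappa/\ln\kappa$,
$$H_l\le C(1+u)\kappa.\tag{8}$$

In a block task, $g\le1+N_l/(K_lb)$. Moreover,
$$\kappa/K_l\le2\kappa\sigma^2/\rho_l^2+2\ln\kappa\le4\eta_l^{-2}(\kappa/n+\ln\kappa).$$
Using (7) and $d\ge3$, we obtain
$$\frac{g\kappa}m\le\frac C{A^2}\Big(4^{-t}+(1+u)^44^u2^{-ud}\Big)\le\frac C{A^2}(1+u)^42^{-u}.\tag{9}$$

In a phase task with $l\ge1$, $g\le1+N_l/b$. Since $\sigma^2\le\min(1,2/n)$, (7) gives
$$\frac{\sigma^2g\kappa}{m\eta_l^2}\le\frac C{A^2\gamma_l^2}\big(4^{-l}+2^{-u}\big)\le\frac C{A^2}(1+a_l)^42^{-a_l}.\tag{10}$$
At level $0$ we have $g\le d$.

By (8) and (9), block tasks have $gH_l\le Cm/A^2$. Phase tasks have $g\le Cm/A^2$; for $l\ge1$ this follows from (10) and $\eta_l<\sigma$. So for large $A$ there are at most $m^2$ choices of $(\omega,\chi)$ in any task. Everything except the symbols $y$ therefore fits into
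$$\tfrac d2\log_2n+2\log_2m+\log_2(2t+2)+1\le\tfrac23B+\log_2(B+2)+1\le\tfrac34B$$
bits. The symbols take at most $2b\le B/4$ bits.

### D.3 Accuracy of one coefficient

**Lemma 9.** *Fix $x_0\ge0$, and let $A$ be sufficiently large in terms of $x_0,d,\lambda$. Fix a heavy $s$, a level $l$ and a coordinate $j$, and run Steps 1 and 2 with $s$ in place of $s^*$. With probability at least $1-2\delta e^{-x_0-a_l}$, whichever signals are replaced,*
$$|\hat\mu_{l,j}-\mu_{l,j}|\le\begin{cases}\sigma2^{-t},&l=0,\\20\eta_l,&l\ge1.\end{cases}$$

*Proof.* Given $s$ and the task, $X$ is an average of $n'$ independent sign vectors with mean $\mu_l$. By Lemma 2, the expectation of $\zeta$ is $\Gamma$ times the expectation of its feature given $s$, where
$$\Gamma=\frac{\Pr(s)\,\gamma_l}{8\sqrt{3g}}\ge\frac{\gamma_l}{C\sqrt g}.$$
In a block task, this also holds conditionally on $\omega$.

*Block task.* Let $x$ and $\mu$ be the blocks of $X$ and $\mu_l$ containing $j$, and write $\rho=\rho_l$. We have $\mathbb E\|x-\mu\|^2\le K_l\sigma^2\le\rho^2$. Rounding to $Z_l$ moves a point by at most $\rho$, so $\mathbb E\|[x]-[\mu]\|^2\le9\rho^2$. By Lemma 1, the expected score of $[\mu]$ in Step 1 is at least
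$$(1-9/50-0.1)\Gamma=0.72\,\Gamma.$$
If $\|z-\mu\|>20\rho$, then $\|[x]-z\|\ge15\rho$ with probability at least $15/16$. The expected score of such a $z$ is at most
$$(1/16+e^{-4.5}+0.1)\Gamma\le0.18\,\Gamma.$$

Apply Lemma 8 to every $z\in Z_l$. Outside an event of probability $\delta e^{-x_0-a_l}$, each squared deviation divided by $\Gamma^2$ is at most
$$\frac{Cg(\kappa+x_0+a_l+H_l)}{m\gamma_l^2}\le C(1+x_0)(1+u)^5\frac{g\kappa}m\le\frac{C(1+x_0)}{A^2},$$
by (8) and (9). For large $A$ all deviations are below $\Gamma/4$, so the maximizer is within $20\rho$ of $\mu$. This proves the lemma when $l\ge1$ and $\eta_l\ge\sigma$.

*Phase task.* Now write $\mu=\mu_{l,j}$. If $l\ge1$, the successful block task gave an estimate within $20\sigma\le D\sigma$ of $\mu$. If $l=0$, then $|\mu|\le\|\Pi s-\theta^*\|\le D\sigma$ by (1). In both cases the search interval contains $\mu$.

The feature has expectation $(\cos\beta+\mathrm i\mu\sin\beta)^{n'}$. Its argument is $\varphi(\mu)$, and its modulus is at least $1-n'\beta^2/2\ge1/2$. The received average is therefore $\Gamma'e^{\mathrm i\varphi(\mu)}+\varrho$, where $\Gamma'\ge\Gamma/2$ and $\varrho$ is the deviation from the expectation. Comparing the objective of Step 2 at $\hat\mu$ and at $\mu$ gives
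$$\big|e^{\mathrm i\varphi(\hat\mu)}-e^{\mathrm i\varphi(\mu)}\big|\le2|\varrho|/\Gamma'.$$
On $[-1,1]$ we have $1/(4D\sigma)\le\varphi'\le1/(D\sigma)$. Hence $\varphi$ varies by at most $2<\pi$ on the search interval, and $|\hat\mu-\mu|\le C\sigma|\varrho|/\Gamma$. By Lemma 8, outside a further event of probability $\delta e^{-x_0-a_l}$,
$$|\hat\mu-\mu|^2\le C(1+x_0)(1+a_l)^5\,\frac{\sigma^2g\kappa}m.$$
For $l\ge1$ this is at most $C(1+x_0)A^{-2}\eta_l^2$, by (10). For $l=0$ it is at most $C(1+x_0)A^{-2}\sigma^24^{-t}$, by (7). Taking $A$ large finishes the proof. ∎

### D.4 The descent

Call $p\in G_s^l$ *relevant* if $\|p-\theta^*\|\le5Dr_l$. Each level has at most $C$ relevant points, and the parent of a relevant point is relevant.

Apply Lemma 9 to every coordinate of every relevant point, for every heavy $s$. The total failure probability is at most
$$C\delta e^{-x_0}\sum_le^{-a_l}\le\delta/2$$
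for a suitable constant $x_0$. Fix this $x_0$, and then fix $A$. With probability at least $1-\delta$, the value $s^*$ is heavy and all these estimates are accurate. We work on this event.

Summing the errors along the ancestors of a relevant $p$, and using $r_l\eta_l=\gamma_lr_t$, gives
$$\|\hat\nabla F(p)-\nabla F(\Pi p)\|\le\sqrt d\Big(\sigma2^{-t}+20\sum_{l\ge1}r_l\eta_l\Big)\le81\sqrt d\,r_t.\tag{11}$$

We show by induction that $\|\hat\theta_l-\theta^*\|\le Dr_l$. For $l=0$ this holds because $s^*$ is good. Suppose it holds at level $l-1$, so that $\|\hat\theta_{l-1}-\theta^*\|\le2Dr_l$. Every point examined at level $l$ is then relevant. The examined points include the point $p^*\in G^l_{s^*}$ nearest to $\theta^*$, since $\|p^*-\theta^*\|\le r_l$. By (1), (11) and the choice made in Step 4,
$$2\lambda\|\hat\theta_l-\theta^*\|\le\|\nabla F(\hat\theta_l)\|\le\|\nabla F(\Pi p^*)\|+162\sqrt d\,r_t\le163\sqrt d\,r_l\le2\lambda Dr_l.$$
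This completes the induction. The output satisfies
$$\|\hat\theta_t-\theta^*\|\le D^2\sigma2^{-t}\le2\sqrt2\,AD^2\,\frac R{\sqrt n},$$
which proves Theorem 2. ∎
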